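# Short Convergence Proofs and a Counterexample for the Bootstrap Metropolis–Hastings Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Liang, Kim and Song (2016) states that, for large samples, the bootstrap Metropolis–Hastings (BMH) chain is close in total variation to the target of an ideal chain at all sufficiently late times. This theorem cannot be proved at full strength, because it is false. We give a Gaussian model with a countable parameter space that meets all its hypotheses and in which BMH is transient however large the sample is.

We then give short proofs of two corrected versions, each valid in probability and for both resampling schemes. The first assumes that the ideal chain mixes quickly relative to the subsampling noise, which is automatic for bounded subsample sizes. The conclusion then holds if and only if BMH does not accumulate mass on sets that are negligible for the target. The second covers the whole original range of subsample sizes. It assumes a bounded parameter space, prior and proposal densities bounded above and below, a Lipschitz log-likelihood with enough moments, and a doubling condition on the expected likelihood integral.

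**Keywords:** Bootstrap; Coupling; Markov Chain Monte Carlo; Metropolis–Hastings; Transience

## 1 Introduction

A Metropolis–Hastings (MH) update for a posterior distribution usually reads every observation, which is expensive for large datasets. The BMH algorithm of Liang, Kim and Song (2016), hereafter LKS, instead uses $k$ subsamples of size $m$ from the $n$ observations. Its justification is Theorem 2 of LKS, extended to sampling with replacement in their Theorem 4. The argument uses $U$- and $V$-statistics and two lemmas on transition kernels, and refers to Liang and Jin (2013) for the final step.

**That theorem is false as stated, so this paper does not prove it at full strength.** Lemma 1 of LKS infers the existence of a stationary distribution from irreducibility and aperiodicity. Theorem 3 below shows that both the lemma and the theorem can fail.

What remains true has a short proof. One variance calculation, one coupling and one inequality give Theorem 1. For bounded $m$, and for growing $m$ under a mixing condition, it gives a necessary and sufficient condition for the conclusion of LKS. Theorem 2 proves that conclusion over their whole range of $m$ and $k$, under the additional conditions (R₁)–(R₃) on the model and the proposal.

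Several lines of earlier work are close to this one. Mitrophanov (2005), Alquier et al. (2016) and Johndrow and Mattingly (2017) bound the long-run error of a perturbed chain. Their basic bounds require uniform ergodicity and a kernel error that is uniform in the state, and the hypotheses of LKS provide neither. The coupling used here appears in Nicholls et al. (2012) and, in general form, in Johndrow and Mattingly (2017). The Lipschitz bound on acceptance probabilities is used by Andrieu and Roberts (2009). Restarting a chain shortly before the time of interest is a device of Roberts and Rosenthal (2007), and the role of tightness in approximating Markov chains is classical (see Karr, 1975). Medina-Aguayo et al. (2016) use relative bounds on noisy acceptance probabilities, and they construct transient noisy MH chains from biased proposals and periodic noise. Our counterexample adapts their ideas to noise produced by bootstrapping one dataset from a fixed model.

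Section 2 describes the algorithm and the claim. Section 3 proves the two corrected theorems. Section 4 gives the counterexample, and Section 5 discusses what is left open.

## 2 The Bootstrap Metropolis–Hastings Algorithm

Let $\mathcal D=(X_1,\dots,X_n)$ be i.i.d. observations and $f(x|\theta)$ a model. The parameter space $\Theta$ is standard Borel, and all functions are jointly measurable. The prior $\pi_m$ and the proposal $Q$ are nonrandom and may depend on $m$. Proposals outside $\Theta$ are rejected.

Draw $k$ independent subsamples of size $m<n$, either all with replacement or all without. Let $kw_i$ be the total number of times that index $i$ is drawn. The averaged subsample log-likelihood and the expected log-likelihood are

$$l(\theta)=\sum_{i=1}^n w_i\log f(X_i|\theta),\qquad L(\theta)=E\log f(X_1|\theta).$$

Write $\zeta(\theta)=l(\theta)-mL(\theta)$. The ideal chain is the MH chain with proposal $Q$ and target

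$$\tilde\pi_m(\theta)\propto\pi_m(\theta)e^{mL(\theta)}.$$

Denote its kernel by $P_m$, its MH ratio by $r(\theta,\vartheta)$, and its acceptance probability by $\alpha=\min\{1,r\}$. One BMH iteration from $\theta$ is as follows.

**Algorithm 1**

1. Propose $\vartheta\sim Q(\theta,\cdot)$.
2. Draw fresh subsamples and let $W=\zeta(\vartheta)-\zeta(\theta)$.
3. Move to $\vartheta$ with probability $\min\{1,r(\theta,\vartheta)e^W\}$, and otherwise stay at $\theta$.

The terms involving $L$ cancel in $re^W$, so this is the algorithm of LKS. Let $\hat P$ be its kernel given the data, and let $\mu_t=\hat P^t(\theta_0,\cdot)$. We write $E^*$ for expectation over the subsamples given the data, and $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$.

The hypotheses of LKS are the following.

- **(A)** $\sup_\theta E|\log f(X_1|\theta)|^2<\infty$.
- **(B)** $P_m$ is irreducible and aperiodic, has invariant distribution $\tilde\pi_m$, and satisfies $\|P_m^t(\theta,\cdot)-\tilde\pi_m\|\to0$ for every $\theta$.
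- **(C)** $0<e^W<\infty$ for all $\theta,\vartheta$ and all subsamples.

They also impose the rates

$$m=O(n^\gamma),\qquad k\asymp n^{\gamma+\varepsilon_0},\qquad 0<\gamma<1/2,\quad\varepsilon_0>0.\tag{1}$$

LKS write $k=O(n^{\gamma+\varepsilon_0})$, but their derivation requires $m/k\to0$, so we read this as an order of growth.

Their claim is that, for every $\varepsilon$ and $\theta_0$, one has $\|\mu_t-\tilde\pi_m\|\le\varepsilon$ once $n$ is large and $t$ exceeds a threshold depending on $n$. Since $\mu_t$ depends on the data and their estimates hold in probability, we state the claim as

$$\limsup_{t\to\infty}\|\mu_t-\tilde\pi_m\|\xrightarrow{p}0\qquad\text{as }n\to\infty.\tag{2}$$

The counterexample also refutes every stronger reading.

## 3 Convergence of the Algorithm

The two resampling schemes are treated together throughout.

### 3.1 Finite Time Horizons

Let $\sigma^2=\sup_\theta\operatorname{Var}(\log f(X_1|\theta))$ and

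$$\delta_n=\sigma\left(\frac{m^2}{n}+\frac mk\right)^{1/2}.$$

Under (A) and (1), $\delta_n\to0$.

**Lemma 1:** Under (A), $E\zeta(\theta)^2\le\delta_n^2$ for every $\theta$.

**Proof:** The count $kw_i$ is Binomial$(k,m/n)$ without replacement and Binomial$(mk,1/n)$ with replacement. In both cases $Ew_i^2\le m^2/n^2+m/(nk)$. The weights sum to $m$ and are independent of the data, so

$$E\zeta(\theta)^2=E\Big[\sum_iw_i\{\log f(X_i|\theta)-L(\theta)\}\Big]^2\le\sigma^2\sum_iEw_i^2\le\delta_n^2.\qquad\square$$

**Lemma 2:** Under (A) and (C), for every $\theta$ and every integer $s\ge0$,

$$E\|\hat P^s(\theta,\cdot)-P_m^s(\theta,\cdot)\|\le2s\delta_n.$$

**Proof:** Generate the ideal chain $(\theta_j)$ from $\theta$, using proposals $\vartheta_j$ and uniform variables $U_j$, independently of the data and the subsamples. Let BMH use the same proposals and uniforms until the two chains first separate.

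They can first separate at step $j$ only if $U_j$ falls between the two acceptance probabilities at $(\theta_j,\vartheta_j)$. The map $z\mapsto\min\{1,re^z\}$ is 1-Lipschitz, so this event has probability at most $E|\zeta(\vartheta_j)-\zeta(\theta_j)|$, where $\zeta$ uses the subsamples of step $j$. The pair $(\theta_j,\vartheta_j)$ is independent of $\zeta$, so Lemma 1 bounds this by $2\delta_n$.

Sum over the $s$ steps, and apply the coupling inequality conditionally on the data. $\square$

In particular,

$$E\|\mu_t-\tilde\pi_m\|\le\|P_m^t(\theta_0,\cdot)-\tilde\pi_m\|+2t\delta_n.\tag{3}$$

If $m$ is bounded and (B) holds, the right side tends to zero along any sequence $t_n\to\infty$ with $t_n\delta_n\to0$. The claim (2) asks for more, because it concerns arbitrarily late times.

### 3.2 Unbounded Time Horizons

Condition (B) does not say how the mixing of $P_m$ depends on $m$. To control this dependence, define

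$$\kappa_m(s)=\int\|P_m^s(\theta,\cdot)-\tilde\pi_m\|\,\tilde\pi_m(d\theta),\qquad \eta_n=\inf_{s\ge0}\{\kappa_m(s)+2s\delta_n\},$$

and consider the condition

- **(B′)** $\eta_n\to0$.

Under (A) and (1), this holds whenever $\sup_m\kappa_m(s)\to0$ as $s\to\infty$. For bounded $m$ it therefore follows from (B) by dominated convergence.

Next, for $M\ge1$, define

$$u_n(M)=\limsup_{t\to\infty}\ \sup_A\{\mu_t(A)-M\tilde\pi_m(A)\}\in[0,1].$$

This is the long-run mass of the chain in excess of $M$ times the target. The left side of (2) is $u_n(1)$, so (2) is equivalent to $Eu_n(1)\to0$. The stability condition missing from LKS is

- **(S)** $\displaystyle\lim_{M\to\infty}\limsup_{n\to\infty}Eu_n(M)=0$.

**Theorem 1:** Assume (A), (B) and (C). Then for every $M\ge1$,

$$Eu_n(1)\le Eu_n(M)+M\eta_n.\tag{4}$$

If (B′) also holds, in particular if $m$ is bounded and (1) holds, then (2) is true if and only if (S) is true.

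**Proof:** Fix $s$ and let $h(\theta)=\|\hat P^s(\theta,\cdot)-\tilde\pi_m\|\in[0,1]$. Conditioning on the state at time $t$ gives

$$\|\mu_{t+s}-\tilde\pi_m\|\le\int h\,d\mu_t=\int_0^1\mu_t(h>y)\,dy\le\sup_A\{\mu_t(A)-M\tilde\pi_m(A)\}+M\int h\,d\tilde\pi_m.$$

Since $\tilde\pi_m$ is nonrandom, Lemma 2 gives $E\int h\,d\tilde\pi_m\le\kappa_m(s)+2s\delta_n$. Take the upper limit in $t$, then expectations, and then the infimum over $s$. This proves (4).

Under (B′) and (S), letting $n\to\infty$ and then $M\to\infty$ in (4) gives (2). Conversely, (2) implies (S) because $u_n(M)\le u_n(1)$. $\square$

Two special cases show what (S) means. In both, $m$ is bounded and the prior is positive.

- If $\Theta$ is finite, then $u_n(M)=0$ for all large $M$, uniformly in $n$. So (2) holds under the original hypotheses.
- If $\Theta$ is countable, then (S) is tightness: for each $\varepsilon>0$ there is a finite set $K$ with $\limsup_nE\limsup_t\mu_t(K^c)\le\varepsilon$. Indeed, $\limsup_t\mu_t(K^c)\le u_n(M)+M\tilde\pi_m(K^c)$ always holds, and $u_n(M)\le\limsup_t\mu_t(K^c)$ once $M\min_K\tilde\pi_m\ge1$.

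### 3.3 Regular Models

When $Q$ is fixed and $m$ grows, the ideal chain can mix too slowly for (B′). It is then slow because it rejects most proposals, and the following argument uses this fact. Let

$$v(\theta)=e^{m\{L(\theta)-\sup L\}},\qquad Z(m)=\int_\Theta v(\theta)\,d\theta,$$

and assume the following.

- **(R₁)** $\Theta\subset\mathbb R^d$ is bounded and has positive volume. On $\Theta$, the densities $\pi_m(\theta)$ and $Q(\theta,\vartheta)$ lie between two positive constants that do not depend on $m$.
- **(R₂)** $|\log f(x|\theta)-\log f(x|\vartheta)|\le F(x)|\theta-\vartheta|$, where $EF(X_1)^p<\infty$ for $p=\max\{2,2/\varepsilon_0\}$.
- **(R₃)** $Z(m/2)/Z(m)$ is bounded along the chosen sequence of $m$.

Condition (R₃) is automatic for bounded $m$. It also holds if $\Theta$ is compact and $L$ attains its maximum only at finitely many interior points, near each of which it is $C^2$ with negative definite Hessian. In that case Laplace's method gives $Z(m)\asymp m^{-d/2}$.

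We use two standard results.

(i) For a class of square-integrable functions indexed by a bounded subset of $\mathbb R^d$, and Lipschitz in the index with a square-integrable Lipschitz constant, the empirical means converge uniformly at rate $O_p(n^{-1/2})$ (van der Vaart, 1998, Theorem 19.5 and Example 19.7).

(ii) If $Y_1,\dots,Y_m$ are drawn with or without replacement from a finite population in $[-K,K]$ with mean $\bar Y$, then $E\exp\{\lambda\sum_j(Y_j-\bar Y)\}\le\exp(\lambda^2mK^2/2)$ for all real $\lambda$ (Hoeffding, 1963, inequality (4.16) and Theorem 4).

**Lemma 3:** Assume (A), (1), (R₁) and (R₂). Then

$$\xi_n:=\sup_{\theta,\vartheta}E^*(e^{|W|}-1)\xrightarrow{p}0.$$

**Proof:** Let $L_n(\theta)=n^{-1}\sum_i\log f(X_i|\theta)$ and $K_n=\operatorname{diam}(\Theta)\max_iF(X_i)$. Apply (ii) with $\lambda=\pm2/k$ to each of the $k$ subsamples, taking the population to be the values $\log f(X_i|\vartheta)-\log f(X_i|\theta)$. This gives

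$$E^*e^{\pm2W}\le\exp\Big\{\frac{2mK_n^2}{k}+4m\sup_\Theta|L_n-L|\Big\}.$$

The moment assumption gives $K_n=o_p(n^{1/p})$, and $m/k=O(n^{-\varepsilon_0})$, so the first term in the exponent is $o_p(1)$. By (i), the second is $O_p(m/\sqrt n)=o_p(1)$. The result follows from the Cauchy–Schwarz inequality and

$$(e^{|W|}-1)^2\le e^{2W}+e^{-2W}-2.\qquad\square$$

**Theorem 2:** Assume (A), (1) and (R₁)–(R₃). Then (2) holds for every $\theta_0$.

**Proof:** Below, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line. The BMH acceptance probability $\hat\alpha=E^*\min\{1,re^W\}$ satisfies

$$|\hat\alpha-\alpha|\le\xi_n\alpha.\tag{5}$$

By (R₁), $\tilde\pi_m\asymp v/Z(m)$ and $Q(\theta,\vartheta)\alpha(\theta,\vartheta)\asymp\min\{1,v(\vartheta)/v(\theta)\}$.

Suppose $\xi_n\le1/2$. Since $v\le1$, these facts give $\hat P(\theta,d\vartheta)\ge c\,v(\vartheta)\,d\vartheta$ for every $\theta$. All the measures $\hat P(\theta,\cdot)$ thus share a component of mass $cZ(m)$, so $\hat P$ contracts total variation by the factor $1-cZ(m)$.

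On the other hand, $\tilde\pi_mP_m=\tilde\pi_m$. Using (5), then $\min\{a,b\}\le\sqrt{ab}$, and then (R₃), we get

$$\|\tilde\pi_m\hat P-\tilde\pi_m\|\le\frac{C\xi_n}{Z(m)}\iint\min\{v(\theta),v(\vartheta)\}\,d\theta\,d\vartheta\le C\xi_n\frac{Z(m/2)^2}{Z(m)}\le C\xi_nZ(m).$$

Hence

$$\|\mu_{t+1}-\tilde\pi_m\|\le\{1-cZ(m)\}\|\mu_t-\tilde\pi_m\|+C\xi_nZ(m).$$

It follows that $\limsup_t\|\mu_t-\tilde\pi_m\|\le C\xi_n/c$, and Lemma 3 completes the proof. $\square$

The factor $Z(m)$ cancels, which is why no further restriction on $\gamma$ or $\varepsilon_0$ is needed.

## 4 A Gaussian Model in Which BMH Is Transient

Let $\Theta=\{0,1,2,\dots\}$, and let $f(\cdot|j)$ be the $N(a_j,1)$ density, where

$$a_j=(-1)^j\frac{j}{j+1}.$$

The data are i.i.d. $N(0,1)$, so the model is identifiable and correctly specified, with true parameter $0$. The prior is $\pi(j)\propto(j+1)^{-2}$. From state $j$, propose $j-1$ with probability $q_j=1/(j+2)$, and otherwise propose $j+1$. None of these choices depends on $m$, $n$ or $k$.

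**Theorem 3:** This model satisfies (A), (B) and (C). Nevertheless, for either resampling scheme, all $1\le m<n$, all $k\ge1$ and all $\theta_0$,

$$\lim_{t\to\infty}\|\mu_t-\tilde\pi_m\|=1\qquad\text{almost surely}.$$

**Proof:** Conditions (A) and (C) hold because $|a_j|<1$. The ideal chain is irreducible on a countable set, can stay at $0$, and has the invariant distribution $\tilde\pi_m(j)\propto\pi(j)e^{-ma_j^2/2}$. This gives (B).

Fix a dataset of distinct observations, and let $V=\sum_iw_iX_i$. Under resampling, $V$ takes finitely many values. It is not constant, since all the subsamples may consist of the $m$ smallest observations, or all of the $m$ largest. The BMH ratio for the move $j\to j+1$ is

$$R_j=\frac{\pi(j+1)\,q_{j+1}}{\pi(j)(1-q_j)}\,e^{\Delta_j},\qquad \Delta_j=(a_{j+1}-a_j)V-\frac m2(a_{j+1}^2-a_j^2),$$

and the ratio for the reverse move is $1/R_j$.

The $\Delta_j$ are uniformly bounded and $q_j\to0$. Hence, for all large $j$, we have $R_j<1$ for every choice of subsamples. BMH is therefore an irreducible birth–death chain whose upward and downward probabilities are, for large $j$,

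$$b_j=\frac{\pi(j+1)}{\pi(j)}\,q_{j+1}\,E^*e^{\Delta_j},\qquad d_j=q_j.$$

Now $\Delta_j\to-2V$ along even $j$, and $\Delta_j\to2V$ along odd $j$. Thus

$$\frac{b_jb_{j+1}}{d_jd_{j+1}}\longrightarrow E^*e^{2V}\,E^*e^{-2V}>1.$$

The inequality is Cauchy–Schwarz, and it is strict because $V$ is not constant. Consequently

$$\sum_{j\ge1}\prod_{i=1}^j\frac{d_i}{b_i}<\infty.$$

This is the criterion for an irreducible birth–death chain to be transient (Norris, 1997, Example 1.3.4; holding probabilities do not affect it). So $\mu_t(K)\to0$ for every finite set $K$, while $\tilde\pi_m(K)$ can be made arbitrarily close to $1$. $\square$

Two remarks complete the example.

- Condition (B′) holds here under (1), both when $m$ is bounded and when $m\to\infty$. In the second case $\tilde\pi_m(0)\to1$, so $\kappa_m(0)\to0$. Thus (S) cannot be removed from Theorem 1.
- Lemma 1 of LKS also assumes a positive rejection probability at every state. This holds here as soon as the data contain $m$ observations of each sign, because each $R_j$ is then below $1$ for some choice of subsamples. Since a transient chain has no stationary distribution, that lemma is false as well.

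## 5 Discussion

The hypotheses of LKS keep BMH close to the ideal chain for $o(1/\delta_n)$ iterations, as Lemma 2 shows. They do not control arbitrarily long runs, over which resampling noise of any size can create a drift to infinity. Theorem 1 shows that, under (B′), escape of mass in the sense of (S) is the only obstruction. Theorem 2 proves the intended conclusion directly for a class of regular models.

We have not found a necessary and sufficient condition for (2) when (B′) fails. Nor have we verified (S) for random-walk proposals whose scale shrinks with $m$, which (R₁) excludes. The drift conditions of Medina-Aguayo et al. (2016) are a natural tool for that case. The results of LKS on the asymptotic normality of $\tilde\pi_m$ itself are a separate matter and are not examined here.
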